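# A square-root law for the min-cut max-flow ratio with aggregated commodities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the ratio of the minimum multicut capacity to the maximum multicommodity flow in undirected graphs with edge capacities. Let $k^*$ be the vertex cover number of the demand graph, and let $k^{**}$ be the least number of complete bipartite subgraphs that cover its edges. Günlük bounded the ratio by $O(\log k^*)$ and by $k^{**}$, and asked whether it is $O(\log k^{**})$. We show that it is not: the worst ratio is $(1+o(1))\sqrt{\pi k^{**}}$ as $k^{**}\to\infty$.

We also determine the worst ratio, up to a constant factor, when both $k^*$ and $k^{**}$ are bounded. In particular, for $k^{**}\ge2$ it is $O(\sqrt{\log k^*\log k^{**}})$, the geometric mean of the known bound and the suggested one. When the bipartite cover is given, a multicut meeting this bound can be found in randomized polynomial time.

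## 1 Introduction

We ask how the gap between multicuts and multicommodity flows grows with the number of commodities, when each commodity may have many sources and many sinks. We begin with the case of one such commodity, state our results in Section 1.2, and compare them with earlier work in Section 1.3.

Input graphs are undirected and connected, with positive capacities on the edges. We write $\log$ for the binary logarithm and $\ln$ for the natural one.

### 1.1 Single commodity flows

Let $G=(V,E)$ have capacities $c_e$, and let $S,T\subset V$ be disjoint. Shrink each of the two sets to a node. The min-cut max-flow theorem [5] then shows that the largest total flow from $S$ to $T$ equals the least capacity of an edge set separating them. Thus $|S||T|$ source-sink pairs behave like a single pair when they form a complete bipartite graph.

### 1.2 Multicommodity flows

In general the source-sink pairs are the edges of a nonempty *demand graph* $H$ on $V$. Let $F^*$ be the largest total flow that can be sent simultaneously between these pairs. A *multicut* is an edge set whose removal separates every pair, and $C^*$ denotes the least capacity of a multicut. Clearly $C^*\ge F^*$.

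A *bipartite graph cover* of size $m$ is a list $(S_1,T_1),\dots,(S_m,T_m)$ of complete bipartite subgraphs of $H$ whose union contains every edge of $H$. Let $k^{**}$ be the least size of such a cover, and let $k^*$ be the least size of a vertex cover. Stars show that $k^{**}\le k^*$.

Günlük [8] formulated the flow problem with only $k^{**}$ commodities. He proved that $C^*/F^*$ is $O(\log k^*)$ and at most $k^{**}$, and left open whether it is $O(\log k^{**})$.

Let $R(m)$ be the supremum of $C^*/F^*$ over all instances with $k^{**}\le m$. We answer the question by proving, in Theorem 13, that

$$R(m)=(1+o(1))\sqrt{\pi m}\qquad(m\to\infty).\tag{1}$$

The quantity $\log k^{**}$ does enter the ratio once $k^*$ is taken into account. Put

$$\Phi(k,m)=\sqrt{\ell\,\bigl(1+\ln(m/\ell)\bigr)},\qquad\text{where }\ell=\min\{m,\log 2k\}.$$

This function is nondecreasing in both arguments. Theorem 5 gives

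$$C^*/F^*=O\bigl(\Phi(k^*,k^{**})\bigr).\tag{2}$$

Theorem 7 shows that (2) is tight over the whole range: for all $1\le m\le k$, some instance with $k^*\le k$ and $k^{**}\le m$ has ratio $\Omega(\Phi(k,m))$.

For $k^{**}\ge2$, the bound (2) is $O(\sqrt{\log k^*\log k^{**}})$. A ratio of order $\log k^*$ is therefore possible only when $k^{**}$ is at least a fixed power of $k^*$.

### 1.3 Related work

Garg, Vazirani and Yannakakis [6] proved that the ratio is at most logarithmic in the number of pairs, and the $O(\log k^*)$ bound of [8] uses their algorithm. Steurer and Vishnoi [24] replaced $k^*$ by the size $h$ of a largest independent set of $H$ inside a vertex cover. We prove (2) with this smaller parameter in place of $k^*$. Chekuri and Madan [4] used a different relaxation to obtain a 2-approximation for demand graphs without large induced matchings. In directed graphs, the ratio can be arbitrarily close to the number of pairs [23].

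Section 2 turns our problem into one of partitioning a cube. Square-root bounds for such partitions go back to Raz [22], to Kindler, O'Donnell, Rao and Wigderson [13], and to Alon and Klartag [1]. We use the trigonometric weights of [13]. Naor [18] proved that the separation modulus of $\ell_\infty^m$ has order $\sqrt m$. Once the reduction is made, the order of magnitude in (1) can be extracted from this literature. To our knowledge, neither the application to Günlük's question nor the constant was known. The constant rests on the Gaussian multi-bubble theorem of Milman and Neeman [16].

For $n$ points in $\ell_p$ with $p>2$, Krauthgamer, Petruschka and Sapir [15] bounded the separation modulus by $O(p^4\sqrt{\log n})$, and Naor and Ren [20] bounded it by $O(p^2\sqrt{\log n})$. Through our reduction, the latter gives a ratio of $O(\log^2k^{**}\sqrt{\log|V|})$, which (2) improves in both factors.

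Section 2 describes the rounding framework. Section 3 proves (2) and its tightness, and Section 4 proves (1). Section 5 restates the constant geometrically.

## 2 Formulation

### 2.1 The dual solution as a map into a cube

Fix a cover $(S_i,T_i)$, $i=1,\dots,m$. By linear programming duality there are edge lengths $w_e\in[0,1]$ with $\sum_e c_ew_e=F^*$ under which every demand pair is at distance at least 1. Define

$$y_i(v)=\min\{1,\operatorname{dist}(v,S_i)\}.$$

Then $y(v)\in[0,1]^m$, and

$$\|y(u)-y(v)\|_\infty\le w_{uv}\ \ (uv\in E),\qquad y_i=0\text{ on }S_i,\qquad y_i=1\text{ on }T_i.\tag{3}$$

The last property holds because every pair in $S_i\times T_i$ is a demand.

### 2.2 Fractional labelings

A *fractional labeling* gives each node $v$ a probability distribution $p(v)$ on a finite set of labels. It is *valid* if the two ends of each demand have disjoint supports. Square roots of vectors are taken coordinatewise. The following rounding is that of Kleinberg and Tardos [14], arranged so that the labels need not be listed.

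**Proposition 1** *For a valid fractional labeling $p$, there is a random multicut that contains each edge $uv$ with probability at most $2\|\sqrt{p(u)}-\sqrt{p(v)}\|_2$. It can be drawn in expected polynomial time if each $p(v)$ can be evaluated and sampled in polynomial time.*

**Proof.** Repeat the following round until all nodes are labeled. Draw a uniform node $v$, a label $\sigma$ from $p(v)$, and a uniform threshold $\lambda\in(0,p_\sigma(v)]$. Let $A=\{u:p_\sigma(u)\ge\lambda\}$. With probability $1/|A|$, accept $(\sigma,\lambda)$ and give the label $\sigma$ to the unlabeled nodes of $A$. At the end, cut all edges whose ends have different labels. By validity, this is a multicut.

In each round, accepted pairs have constant density $1/|V|$ on the region $\lambda\le\max_vp_\sigma(v)$. A given node is thus hit with probability $1/|V|$ per round, which bounds the running time. The first accepted pair that hits $u$ or $v$ hits both with probability

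$$\frac{\sum_\sigma\min\{p_\sigma(u),p_\sigma(v)\}}{\sum_\sigma\max\{p_\sigma(u),p_\sigma(v)\}}\ \ge\ 1-\|p(u)-p(v)\|_1.$$

Finally, $\|p(u)-p(v)\|_1\le2\|\sqrt{p(u)}-\sqrt{p(v)}\|_2$ by the Cauchy–Schwarz inequality. ∎

For $y\in[0,1]^m$, let $b(y)$ be the product distribution on $\{0,1\}^m$ given by

$$b_\sigma(y)=\prod_{i=1}^m\cos^2\Bigl(\frac\pi2(y_i-\sigma_i)\Bigr).\tag{4}$$

Its $i$th coordinate equals $y_i$ whenever $y_i\in\{0,1\}$, so $v\mapsto b(y(v))$ is valid. Moreover,

$$\bigl\|\sqrt{b(y)}-\sqrt{b(y')}\bigr\|_2^2=2-2\prod_i\cos\Bigl(\frac\pi2(y_i-y'_i)\Bigr)\le\frac{\pi^2}4\|y-y'\|_2^2.\tag{5}$$

In algorithms, we round the factors of (4) to polynomially many bits and keep the values 0 and 1 exact. This has a negligible effect on the cost. Proposition 1, (3) and (5) now give a first bound.

**Corollary 2** *If $H$ has a bipartite graph cover of size $m$, then $C^*\le\pi\sqrt m\,F^*$.*

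## 3 The min-cut max-flow ratio

Corollary 2 pays for all $m$ coordinates. To pay for fewer, we first label each node by a terminal that predicts almost all of its coordinates. The cost of this label will be controlled by an entropy.

Let $K$ be a vertex cover of $H$, and let $h$ be the largest size of an independent set of $H$ contained in $K$. By Corollary 2, we may assume that $\ell=\log2h<m$. Put $L=1+\ln(m/\ell)$, so that $\Phi(h,m)=\sqrt{\ell L}$ and $me^{-L}\le\ell$.

### 3.1 Labeling the nodes by a random walk

Let $M=\max\{|V|,20m\}$. Replace each edge $e$ by a path of $\lfloor2Mw_e\rfloor$ edges of capacity $c_e$, contracting $e$ if this number is zero. The new graph has total capacity at most $2MF^*$. Every path joining a demand pair has at least $2M-|V|\ge M$ edges. A multicut of the new graph gives one of $G$ with no greater capacity. Vertices of $H$ that now share a node are still regarded as distinct.

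Define $y$ in the new graph, giving every edge length $1/M$. Then (3) holds with $w\equiv1/M$.

For $0\le j\le M/20$, consider the edges joining the nodes $j$ steps from $K$ to those $j+1$ steps from $K$. These edge sets are disjoint, so one has capacity at most $40F^*$. Cut it, and discard the nodes beyond it and all isolated nodes. Since $K$ is a vertex cover, every demand with a discarded end is now separated. Every remaining node $v$ has a terminal $z(v)\in K$ with

$$\|y(v)-y(z(v))\|_\infty\le1/20.$$

Let $c_0\le2MF^*$ be the remaining capacity; we may assume that $c_0>0$. Consider the random walk that stays put with probability $1/2$, and otherwise follows an incident edge chosen in proportion to capacity. Start it from the distribution proportional to capacity degree. This gives a stationary reversible chain $X_0,X_1,\dots$. Put

$$Z=z(X_0),\qquad t=\lfloor M^2/(400L)\rfloor\ge1.$$

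The next lemma uses the forward-backward martingale decomposition of Lyons and Zheng, as in [19].

**Lemma 3** *For all $i$ and all $s\le t$, we have $\Pr\bigl(|y_i(X_s)-y_i(Z)|\ge1/5\bigr)\le4e^{-2L}$.*

**Proof.** Let $r(v)=\mathbb E[y_i(X_1)-y_i(X_0)\mid X_0=v]$, so that $|r(v)|\le1/M$. Define

$$A=y_i(X_s)-y_i(X_0)-\sum_{j=0}^{s-1}r(X_j),\qquad B=y_i(X_0)-y_i(X_s)-\sum_{j=1}^{s}r(X_j).$$

Then $A$ is a sum of $s$ martingale differences, each conditionally confined to an interval of length $2/M$. By reversibility, $B$ has the same law as $A$. Subtracting the two identities gives

$$|y_i(X_s)-y_i(X_0)|\le\max\{|A|,|B|\}+1/M.$$

The event in the lemma therefore forces $\max\{|A|,|B|\}\ge1/10$. By the Azuma–Hoeffding inequality, this has probability at most $4\exp(-M^2/(200t))\le4e^{-2L}$. ∎

Let $p^s(v)$ be the law of $Z$ given $X_s=v$. We bound its variation along edges by an entropy increment, a device used for harmonic functions in [2].

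**Lemma 4** *For some $s<t$,*

$$\mathbb E\,\bigl\|\sqrt{p^s(X_0)}-\sqrt{p^s(X_1)}\bigr\|_2^2=O(\ell L/M^2).$$

**Proof.** Write $\operatorname{Ent}$ for Shannon entropy in natural units. Let $\xi_i$ be the sign of $y_i(Z)-y_i(X_t)$ if this difference is at least $1/5$ in absolute value, and let $\xi_i=0$ otherwise.

Given $X_t$ and $\xi$, each $y_i(Z)$ lies in an interval of length at most $4/5$. By (3), the possible values of $Z$ then form an independent set of $H$, so there are at most $h$ of them. A variable in $\{0,\pm1\}$ that is nonzero with probability $\delta$ has entropy at most $3\sqrt\delta$. Lemma 3 thus gives

$$\operatorname{Ent}(Z\mid X_t)\le\ln h+6me^{-L}\le7\ell.$$

Hence $D=\operatorname{Ent}(Z\mid X_{s+1})-\operatorname{Ent}(Z\mid X_s)$ is at most $7\ell/t$ for some $s<t$.

Let $Q(u,v)=\Pr(X_0=u,X_1=v)$. Since $Z$ and $X_{s+1}$ are independent given $X_s$,

$$D=\sum_{u,v}Q(u,v)\operatorname{KL}\bigl(p^s(u)\,\|\,p^{s+1}(v)\bigr)\ge\sum_{u,v}Q(u,v)\bigl\|\sqrt{p^s(u)}-\sqrt{p^{s+1}(v)}\bigr\|_2^2.$$

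For $u\ne v$, compare both $\sqrt{p^s(u)}$ and $\sqrt{p^s(v)}$ with $\sqrt{p^{s+1}(v)}$. Because $\sum_{u\ne v}Q(u,v)=Q(v,v)$ for every $v$, the expectation in the lemma is at most $2D$. ∎

### 3.2 Bounding the minimum multicut

We now make $p^s$ valid. For $k\in K$, define $y^k(v)\in[0,1]^m$ by

$$y_i^k(v)=\begin{cases}\max\{0,\,4y_i(v)-3\}&\text{if }y_i(k)\le1/2,\\ \min\{1,\,4y_i(v)\}&\text{otherwise.}\end{cases}$$

This coordinate is still 0 on $S_i$ and 1 on $T_i$. It changes by at most $4/M$ along an edge $uv$. If it changes at all, then both $y_i(u)$ and $y_i(v)$ are at least $1/5$ away from $y_i(k)$.

Use the labels $(k,\sigma)\in K\times\{0,1\}^m$, with

$$P_{k,\sigma}(v)=p^s_k(v)\,b_\sigma(y^k(v)).$$

The labeling $P$ is valid. Expanding the square and applying (5) gives

$$\bigl\|\sqrt{P(u)}-\sqrt{P(v)}\bigr\|_2^2\le\bigl\|\sqrt{p^s(u)}-\sqrt{p^s(v)}\bigr\|_2^2+\frac{\pi^2}4\sum_k\frac{p^s_k(u)+p^s_k(v)}2\,\|y^k(u)-y^k(v)\|_2^2.$$

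Average this over $(u,v)=(X_0,X_1)$. The first term is bounded by Lemma 4. By Lemma 3, the second contributes at most

$$\frac{4\pi^2}{M^2}\sum_i\Pr\bigl(|y_i(X_s)-y_i(Z)|\ge1/5\bigr)=O(\ell/M^2).$$

A step of the walk traverses the edge $e$ with probability $c_e/(2c_0)$. By Proposition 1 and the Cauchy–Schwarz inequality, rounding $P$ therefore costs $O(c_0\sqrt{\ell L}/M)=O(\sqrt{\ell L}\,F^*)$ in expectation. The initial cut adds at most $40F^*$. All the distributions $p^s$ can be computed in polynomial time, and we can take the best $s$. This proves the following.

**Theorem 5** *Suppose that $H$ has a bipartite graph cover of size $m$, and a vertex cover $K$ containing no independent set of more than $h$ vertices. Then*

$$C^*=O\bigl(\Phi(h,m)\bigr)\,F^*.$$

*Given the two covers, a random multicut whose expected capacity meets this bound can be found in expected polynomial time. In particular, (2) holds.*

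The theorem also yields an approximation factor below the worst ratio (1).

**Corollary 6** *Given a bipartite graph cover of size $m\ge2$, the minimum multicut can be approximated within $O((m\log m)^{1/3})$ in randomized polynomial time.*

**Proof.** Let $s=\lceil\log2|V|\rceil$. Separating at most $s$ of the pairs $(S_i,T_i)$ is a uniform labeling problem with at most $2^s\le4|V|$ labels. As in [4], it has a 2-approximation by [14]. Splitting the cover into such groups gives the factor $2\lceil m/s\rceil$. This suffices if $m/s\le(m\log m)^{1/3}$. Otherwise, Theorem 5 with $K=V$ gives the factor $O(\sqrt{s\log m})=O((m\log m)^{1/3})$. ∎

### 3.3 A tight example

**Theorem 7** *For all integers $1\le m\le k$, there is an instance with $k^*\le k$, $k^{**}\le m$ and $C^*/F^*=\Omega(\Phi(k,m))$.*

**Proof.** Let $G$ be the hypercube $\{\pm1\}^d$ with unit capacities. Let $1\le L\le d/2304$ and $\lambda=\sqrt{dL}$. For independent uniform $a_i\in\{\pm1\}^d$, put

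$$S_i=\{x:\langle a_i,x\rangle\le-\lambda\},\qquad T_i=\{x:\langle a_i,x\rangle\ge\lambda\},$$

and let $H$ be the union of the complete bipartite graphs $(S_i,T_i)$. Every path joining a demand pair has at least $\lambda$ edges, so $F^*\le|E|/\lambda$.

Suppose that $x$ and $x'$ differ in $r\ge d/4$ coordinates. Write $\langle a_i,x\rangle=U-W$ and $\langle a_i,x'\rangle=U+W$, where $U$ and $W$ are independent sums of $d-r$ and $r$ signs. Chebyshev's inequality gives $\Pr(|U|\le2\lambda)\ge3/4$. The standard binomial estimate

$$\Pr(W\ge u)\ge\exp(-O(u^2/r))\qquad(\sqrt r\le u\le r/4)$$

applies to $u=3\lambda$. Hence $x\in S_i$ and $x'\in T_i$ with probability at least $e^{-cL}$, for an absolute constant $c$.

Take $\lceil2de^{cL}\rceil$ vectors $a_i$. Since $4^de^{-2d}<1$, they can be chosen so that every pair at Hamming distance at least $d/4$ is a demand. Each component left by a multicut then lies in a Hamming ball of radius $d/4$, and so has at most $2^{0.82d}$ nodes. By the edge-isoperimetric inequality, $n$ nodes of the hypercube span at most $\frac12n\log n$ edges. Therefore $C^*\ge0.18|E|$, and

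$$C^*/F^*\ge0.18\sqrt{dL}.$$

It remains to choose $d$ and $L$. Let $\ell=\min\{m,\log2k\}$, and note that $m\le k$ implies $\ln(m/\ell)\le\ell$. Let $A$ be a large absolute constant. If $\ell<A^2$, then $\Phi(k,m)=O(1)$ and a single demand suffices. Otherwise take

$$d=\lfloor\ell/A\rfloor,\qquad L=1+A^{-2}\ln(m/\ell).$$

For $A$ large enough we have $L\le4d/A\le d/2304$, $2^d\le k$ and $\lceil2de^{cL}\rceil\le m$. Also $\sqrt{dL}=\Omega(\Phi(k,m))$. ∎

## 4 The leading constant

Corollary 2 and Theorem 7 show that $R(m)$ has order $\sqrt m$. We now prove (1).

### 4.1 Rounding with exponential clocks

Draw independent unit exponential variables $E_\sigma$, and give $y\in[0,1]^m$ the label $\sigma$ that maximizes $b_\sigma(y)/E_\sigma$. This is the exponential clocks rule of [3].

**Lemma 8** *Points $y,y'\in[0,1]^m$ receive different labels with probability at most $(1+o(1))\sqrt{\pi m}\,\|y-y'\|_\infty$, where $o(1)$ depends only on $m$.*

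**Proof.** The label is almost surely constant near any given point, so we may assume that $y$ and $y'$ are distinct interior points. For positive distributions $p,p'$ with ratios $r_\sigma=p'_\sigma/p_\sigma$, the rule selects $\sigma$ for both with probability

$$\frac1{\sum_\tau\max\{p_\tau/p_\sigma,\ p'_\tau/p'_\sigma\}}=\frac{p_\sigma}{1+\sum_\tau p_\tau(r_\tau/r_\sigma-1)_+}.$$

The selected labels therefore differ with probability at most $\sum_{\sigma,\tau}p_\sigma p_\tau(r_\tau/r_\sigma-1)_+$.

Apply this to ever finer subdivisions of the segment $y+s\theta$, $0\le s\le1$, where $\theta=y'-y$. The probability in the lemma is then at most $\int_0^1\frac12\mathbb E|Y_s-Y'_s|\,ds$. Here $Y_s$ is the derivative of $\ln b_\sigma(y+s\theta)$ in $s$, with $\sigma$ drawn from $b(y+s\theta)$, and $Y'_s$ is an independent copy.

By (4), $Y_s$ is a sum of $m$ independent terms. With $\varphi=\pi(y_i+s\theta_i)/2$, the $i$th term equals $-\pi\theta_i\tan\varphi$ with probability $\cos^2\varphi$, and $\pi\theta_i\cot\varphi$ otherwise. It has mean 0 and variance $\pi^2\theta_i^2$. Hence

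$$W=\frac{Y_s-Y_s'}{\pi\sqrt{2m}\,\|\theta\|_\infty}$$

is a sum of $m$ independent symmetric variables, each of variance at most $1/m$. It follows that $\mathbb E\cos(uW)\ge(1-u^2/2m)^m$ for $|u|\le\sqrt{2m}$, and so

$$\mathbb E|W|=\frac2\pi\int_0^\infty\frac{1-\mathbb E\cos(uW)}{u^2}\,du\le\frac2\pi\int_0^{\sqrt{2m}}\frac{1-(1-u^2/2m)^m}{u^2}\,du+\frac4{\pi\sqrt{2m}}.$$

By dominated convergence, the right side tends to $\sqrt{2/\pi}$. Finally, $\frac12\pi\sqrt{2m}\sqrt{2/\pi}=\sqrt{\pi m}$. ∎

### 4.2 Partitions of Gaussian and product spaces

An isoperimetric inequality applied to each component separately would miss the constant by a factor of $\sqrt2$. We need an inequality for whole partitions.

Let $\Delta_q$ be the simplex of probability vectors of length $q$. For $a\in\Delta_q$, put

$$I(a)=\frac1{\sqrt2}\sup\mathbb E\,\Gamma_J,$$

where $\Gamma$ is a standard Gaussian vector in $\mathbb R^q$, and the supremum is over all couplings of $\Gamma$ with an index $J$ of law $a$. Changing $J$ on an event of probability $\delta$ changes the expectation by at most $\sqrt{2q\delta}$, so $I$ is continuous.

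The *perimeter* of a partition of Gaussian space is half the sum of the Gaussian perimeters of its cells.

**Theorem 9 (Milman and Neeman [16])** *A measurable partition of $\mathbb R^n$ into cells of standard Gaussian measures $a_1,\dots,a_q$ has perimeter at least $I(a)$.*

We explain how this form follows from [16]. Discard null cells and add dummy coordinates so that $n\ge q$. The theorem of [16] says that the perimeter is minimized by cells $A_j=\{x:x_j+\lambda_j=\max_{i\le q}(x_i+\lambda_i)\}$, for suitable shifts $\lambda_j$. By the divergence theorem, this partition has perimeter $2^{-1/2}\sum_j\mathbb E[\Gamma_j;\Gamma\in A_j]$. Its cell index maximizes $\Gamma_J+\lambda_J$ pointwise, while $\mathbb E\lambda_J$ depends only on $a$. Its perimeter therefore equals $I(a)$.

We identify a partition with the vector of indicator functions of its cells. For a vector-valued function $g$, let $\operatorname{Stab}_\rho(g)=\mathbb E\langle g(X),g(X')\rangle$ in the following two settings (see [21]).

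- In Gaussian space, $X$ and $X'$ are $\rho$-correlated standard Gaussian vectors. Then $\operatorname{Stab}_\rho(g)=\sum_j\rho^jW_j$, where $W_j$ is the squared norm of the degree $j$ Hermite component of $g$.
- In a finite product space $\Omega^n$, each coordinate of $X$ is independently kept with probability $\rho$ and otherwise resampled. Then $\operatorname{Stab}_\rho(g)=\sum_S\rho^{|S|}\|g_S\|^2$, where $g=\sum_Sg_S$ is the orthogonal Efron–Stein decomposition.

In both settings, write $\operatorname{NS}_\alpha(g)=1-\operatorname{Stab}_{\cos\alpha}(g)$. For a partition, this is the probability that $X$ and $X'$ lie in different cells.

The next two lemmas transfer Theorem 9 to product spaces. This route follows the work on the stability of plurality in [9, 10]. The subadditivity argument is from [12], and the dimension reduction is from [7].

**Lemma 10** *For every $q$ and $\beta>0$ there is $\alpha_0>0$ such that, for all $0<\alpha<\alpha_0$, all $n$ and all measurable $g:\mathbb R^n\to\Delta_q$,*

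$$\operatorname{NS}_\alpha(g)\ge\alpha\sqrt{2/\pi}\,\bigl(I(\mathbb Eg)-\beta\bigr).$$

**Proof.** Every such $g$ is a weak $L^2$ limit of partitions, and the Gaussian noise operator on $\mathbb R^n$ is compact. It thus suffices to treat partitions.

*Fixed dimension.* We first allow $\alpha_0$ to depend on $n$. Suppose that partitions $g_j$ violate the bound at angles $\alpha_j\to0$, and assume that $\mathbb Eg_j\to a$.

For a partition, $\operatorname{NS}_\alpha$ is nondecreasing on $[0,\pi/2]$ by the Hermite expansion. It is also subadditive in $\alpha$, by a union bound along the points $X\cos\alpha+Y\sin\alpha$, where $X,Y$ are independent Gaussian vectors. For each fixed $\alpha\in(0,1]$, it follows that

$$\limsup_j\operatorname{NS}_\alpha(g_j)\le\alpha\sqrt{2/\pi}\,(I(a)-\beta).\tag{6}$$

In particular, the Hermite weight of $g_j$ above degree $\alpha^{-2}$ is eventually $O_q(\alpha)$. Polynomials of bounded degree form a finite-dimensional space, so a subsequence converges in $L^2$ to a partition $g$. This partition has mean $a$ and satisfies the bound in (6).

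Let $A$ be a cell of $g$. For fixed $y$, the quotient

$$\frac{1_A(x\cos\alpha+y\sin\alpha)-1_A(x)}\alpha$$

converges in the sense of distributions to the directional derivative $\partial_y1_A$ as $\alpha\to0$. Gaussian-weighted total variation is lower semicontinuous under this convergence. By Fatou's lemma and (6), the cell $A$ therefore has locally finite perimeter. Since $\mathbb E|\langle Y,\nu\rangle|=\sqrt{2/\pi}$ for every unit normal $\nu$, the same argument, summed over the cells, gives

$$\liminf_{\alpha\to0}\operatorname{NS}_\alpha(g)/\alpha\ \ge\ \sqrt{2/\pi}\,\operatorname{perimeter}(g).$$

Thus $g$ has perimeter at most $I(a)-\beta$, contrary to Theorem 9.

*Arbitrary dimension.* Let $\mathbf G$ be an $n\times r$ standard Gaussian matrix, and define a partition of $\mathbb R^r$ by $\tilde g(x)=g(\mathbf Gx/|x|)$. If the angle between $x$ and $x'$ has cosine $c$, then

$$\mathbb E_{\mathbf G}\langle\tilde g(x),\tilde g(x')\rangle=\sum_jW_jc^j,\qquad\text{where }\sum_jW_j=1.$$

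Taking $x,x'$ to be independent Gaussian vectors gives $\mathbb E_{\mathbf G}\|\mathbb E\tilde g-\mathbb Eg\|_2^2\le\mathbb Ec^2=1/r$.

Now take them to be $\rho$-correlated, where $\rho=\cos\alpha\in(0,1)$. Comparing geometric sums gives the first inequality below, and $|x-x'|^2\ge2|x||x'|(1-c)$ gives the second:

$$1-c^j\le(1-\rho^j)\max\Bigl\{1,\frac{1-c}{1-\rho}\Bigr\},\qquad\frac{1-c}{1-\rho}\le\frac{|u|^2}{|x||x'|}.$$

Here $u=(x-x')/\sqrt{2(1-\rho)}$ is a standard Gaussian vector. By Hölder's inequality, the last ratio tends to 1 in $L^1$ as $r\to\infty$, uniformly in $\rho$. Hence

$$\mathbb E_{\mathbf G}\operatorname{NS}_\alpha(\tilde g)\le(1+o_r(1))\operatorname{NS}_\alpha(g).$$

Choose $r$ large in terms of $q$ and $\beta$, and apply the fixed-dimension case to $\tilde g$ with $\beta/2$. The lemma follows from the uniform continuity of $I$. ∎

For $g$ on $\Omega^n$ and $0<\lambda<1$, define the *influence* $\operatorname{Inf}^\lambda_i(g)=\sum_{S\ni i}\lambda^{|S|}\|g_S\|^2$.

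**Lemma 11** *Fix $q$, and let $\alpha>0$ be small enough in terms of $q$ alone. For every finite probability space $\Omega$, there are $\lambda\in(0,1)$ and $\tau>0$ with the following property. If $g$ is a partition of $\Omega^n$ into at most $q$ cells, and every cell indicator has all influences $\operatorname{Inf}^\lambda_i$ at most $\tau$, then*

$$\operatorname{NS}_\alpha(g)\ge\alpha\sqrt{2/\pi}\,\bigl(I(\mathbb Eg)-2\bigr).$$

**Proof.** The function $g'=\sum_S\lambda^{|S|/2}g_S$ takes values in $\Delta_q$ and has the same mean as $g$. As $\lambda\to1$, we have $\operatorname{NS}_\alpha(g')\to\operatorname{NS}_\alpha(g)$, uniformly in $g$ and $n$.

Write $g'$ as a multilinear polynomial in orthonormal mean-zero functions of the individual coordinates, and replace these functions by independent standard Gaussians. The resulting polynomial $Q$ has the same mean and stability as $g'$, and its coordinates sum to 1.

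We use the invariance principle of Mossel, O'Donnell and Oleszkiewicz [17] in the following form: for fixed $\Omega$ and $\lambda$, we have $\mathbb E\operatorname{dist}(Q_j,[0,1])^2\to0$ as $\tau\to0$, uniformly in $g$ and $n$. Thus $Q$ is arbitrarily close in $L^2$ to a function with values in $\Delta_q$. Apply Lemma 10 to that function with $\beta=1$. ∎

### 4.3 An asymptotically tight example

Fix $0<\varepsilon<1/10$. Let $\theta\in\{0,\pm1\}^m$ have independent symmetric coordinates, each equal to 0 with probability $\varepsilon$.

**Lemma 12** *For every sufficiently large $m$, there is an integer $M$ such that the following holds for all integers $B\ge1$. Let $f$ assign to each $x\in\mathbb Z_{2BM}^m$ a center $f(x)\in(\mathbb R/2BM\mathbb Z)^m$ that is within cyclic distance $(1-\varepsilon)M$ of $x$ in every coordinate. If $x$ is uniform and independent of $\theta$, then*

$$\Pr\bigl(f(x)\ne f(x+\theta)\bigr)\ge(1-O(\varepsilon))\,\frac{\sqrt{\pi m}}M.$$

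**Proof.** Choose parameters in the following order.

1. Let $z$ be large in terms of $\varepsilon$. Put $\mu=\exp\bigl(-((1-\varepsilon)z-1)^2/2\bigr)$ and $q=\lceil1/\mu\rceil+2$.
2. Let $N\ge1/\varepsilon$ be even, and define $\rho=\cos\alpha=1-2(1-\varepsilon)/N$. Take $N$ so large that $\alpha z\le\varepsilon/2$ and Lemma 11 applies to $q$ and $\alpha$. Obtain $\lambda$ and $\tau$ from that lemma for the uniform space $\Omega=\{\pm1\}^N$.
3. By hypercontractivity [21, Chapter 10], there is $\delta=\delta(\Omega,\rho)>0$ such that $\operatorname{Stab}_\rho(1_A)\le\Pr(A)^{1+\delta}$ for all $n$ and all $A\subseteq\Omega^n$. Define $\kappa$ by $\kappa^\delta=1/2$.
4. Let $m\to\infty$, and put $M=\lceil\pi\sqrt{Nm}/(2z)\rceil$.

*Step 1: localization.* Let $o$ be uniform in the torus, and let $\omega\in\Omega^m$ be uniform and independent of $o$. Call the $m$ coordinates of $\omega$ its rows. Put

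$$\zeta_i=\frac1{\sqrt N}\sum_{j=1}^N\omega_{ij},\qquad x=o+\frac{\sqrt N}2\,\zeta.$$

Then $x$ is uniform and independent of $\omega$. For fixed $o$, the value of $f(x)$ defines a partition $f_o$ of $\Omega^m$.

In each row independently, flip one uniformly chosen sign with probability $1-\varepsilon$. This generates the pair $(x,x+\theta)$. The operator on a row has eigenvalues $1-2(1-\varepsilon)j/N$ for $0\le j\le N$. Those with $j\ge1$ are at most $\rho$ in absolute value. Therefore

$$\Pr\bigl(f(x)\ne f(x+\theta)\bigr)\ge\mathbb E_o\operatorname{NS}_\alpha(f_o).\tag{7}$$

*Step 2: the cells lie mostly in distant half-spaces.* In this step, implied constants may depend on $\varepsilon$, $z$ and $N$. Let $\chi$ be a smooth function of period 2 that equals $\tan(\pi u/2)$ for $|u|\le1-\varepsilon$. On that interval, $\chi'=\frac\pi2(1+\chi^2)$. For a point $o$ and a center $\sigma$, define

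$$\chi_i(o,\sigma)=\chi\Bigl(\frac{o_i-\sigma_i}M\Bigr),\qquad\nu(o,\sigma)=\frac{m+\sum_i\chi_i(o,\sigma)^2}{2\sqrt m},\qquad v_i(o,\sigma)=-\frac{\chi_i(o,\sigma)}{\nu(o,\sigma)}.$$

Then $\nu\ge\sqrt m/2$, $\|v\|_2\le1$ and $\|v\|_\infty=O(m^{-1/2})$.

Condition on $x$, and let $\sigma=f(x)$. Put $u_i=(x_i-\sigma_i)/M$, represented so that $|u_i|\le1-\varepsilon$. Put $s=\sqrt N/(2M)$, so that $\pi s\sqrt m\to z$. Taylor's formula gives

$$-\sum_i\chi_i(o,\sigma)\zeta_i=-\sum_i\chi(u_i)\zeta_i+s\sum_i\chi'(u_i)\zeta_i^2+O(1).$$

The first term on the right has mean 0 and variance at most $\nu(x,\sigma)^2$. The second has mean $\pi s\sqrt m\,\nu(x,\sigma)$ and variance $O(1)$. Also $\nu(o,\sigma)=\nu(x,\sigma)+O(1)$. Hence $\langle v(o,\sigma),\zeta\rangle$ equals $z$, plus a variable of second moment at most 1, plus a term that tends to 0 in probability. These estimates are uniform in $x$, $f$ and $B$.

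Call $(o,\omega)$ *bad* if $\langle v(o,f(x)),\zeta\rangle<(1-\varepsilon)z$. By Chebyshev's inequality and the choice of $z$, for large $m$ we have

$$\Pr(\text{bad})\le\varepsilon^2.\tag{8}$$

*Step 3: fixing the influential rows.* We use a standard regularity argument (see [11]). Fixing row $i$ of a function $g$ at a random value increases the expectation of $\operatorname{Stab}_\lambda(g)$ by exactly $(1/\lambda-1)\operatorname{Inf}^\lambda_i(g)$.

For each $o$, grow a decision tree for $f_o$ by fixing, at each node, a row whose influence on the current restriction exceeds $\kappa\tau$. Stop when there is no such row, or at depth

$$D=\Bigl\lceil\frac1{\varepsilon\kappa\tau(1/\lambda-1)}\Bigr\rceil.$$

The stability of a partition lies in $[0,1]$, so the leaves that still have an influential row have total probability at most $\varepsilon$. The same identity, with $\rho$ in place of $\lambda$, shows that $\operatorname{NS}_\alpha(f_o)$ is at least the average of $\operatorname{NS}_\alpha$ over the leaves.

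By (8) and Markov's inequality, a random $o$ and a random leaf have both of the following properties with probability at least $1-2\varepsilon$:

- the restricted partition $g$ has all influences at most $\kappa\tau$;
- the conditional probability of being bad is at most $\varepsilon$.

*Step 4: applying Lemma 11.* Fix such a leaf. We claim that

$$\operatorname{NS}_\alpha(g)\ge(1-O(\varepsilon))\,\alpha z/\sqrt\pi.\tag{9}$$

For every center $\sigma$, the fixed rows contribute at most $D\sqrt N\|v(o,\sigma)\|_\infty\le1$ to $\langle v(o,\sigma),\zeta\rangle$, once $m$ is large. By Hoeffding's inequality, the points of any one cell of $g$ that are not bad have measure at most $\mu$. The cells of measure above $2\mu$ therefore have total measure at most $2\varepsilon$.

If the cells of measure below $\kappa$ have total measure above $\varepsilon$, then the choice of $\kappa$ gives $\operatorname{NS}_\alpha(g)\ge\varepsilon/2\ge\alpha z$, and (9) holds. Otherwise, merge all cells of these two kinds into one exceptional class, of measure at most $3\varepsilon$.

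At most $1/\kappa$ cells remain. Merge them greedily into classes of measure at most $3\mu$, all but at most one having measure at least $\mu$. This gives at most $q$ classes in total, and merging does not increase $\operatorname{NS}_\alpha$. Each class, or its complement, is a union of at most $1/\kappa$ cells. By the Cauchy–Schwarz inequality, its influences are at most $\tau$. If $a$ is the vector of class measures, Lemma 11 gives

$$\operatorname{NS}_\alpha(g)\ge\alpha\sqrt{2/\pi}\,(I(a)-2).$$

Let $q'=\lfloor1/(6\mu)\rfloor$. Conditioned on avoiding the exceptional class, $a$ has all entries at most $1/q'$. It is thus a mixture of uniform distributions on sets of $q'$ classes. Draw either the exceptional class or one of these sets, independently of $\Gamma$. In the latter case, let $J$ maximize $\Gamma_J$ within the set. This coupling shows that

$$I(a)\ge\frac{1-3\varepsilon}{\sqrt2}\,\mathbb E\max_{j\le q'}\Gamma_j\ge(1-O(\varepsilon))\frac z{\sqrt2},$$

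because the expected maximum is asymptotic to $\sqrt{2\ln q'}$ and $z$ is large. This proves (9).

Finally, $\alpha\ge\sqrt{2(1-\rho)}=2\sqrt{(1-\varepsilon)/N}$ and $z\ge\pi\sqrt{Nm}/(2M)$. Substituting these in (9), and using Step 3 and (7), completes the proof. ∎

**Theorem 13** *The supremum $R(m)$ of $C^*/F^*$ over undirected edge-capacitated instances with $k^{**}\le m$ satisfies*

$$\lim_{m\to\infty}\frac{R(m)}{\sqrt m}=\sqrt\pi.$$

**Proof.** For the upper bound, apply Lemma 8 to the points $y(v)$ and use (3).

For the lower bound, take $M$ from Lemma 12 and let $V=\mathbb Z_{2M}^m$. Give each pair of distinct nodes a capacity equal to the probability that it is $\{x,x+\theta\}$, omitting pairs of capacity zero. Let $S_i$ consist of the nodes whose $i$th coordinate is within $\varepsilon M$ of 0. Let $T_i$ consist of those whose $i$th coordinate is within $\varepsilon M$ of $M$. Let $H$ be the union of the complete bipartite graphs $(S_i,T_i)$.

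The total capacity is at most 1, and every path joining a demand pair has at least $(1-2\varepsilon)M$ edges. Hence $F^*\le1/((1-2\varepsilon)M)$.

Remove a minimum multicut. Each component misses $S_i$ or $T_i$, for every $i$. Give it the center whose $i$th coordinate is 0 if it misses $T_i$, and $M$ otherwise. Edges whose ends have different centers belong to the multicut. Lemma 12 with $B=1$ therefore gives $C^*\ge(1-O(\varepsilon))\sqrt{\pi m}/M$. Let $m\to\infty$, and then let $\varepsilon\to0$. ∎

The same ratio occurs when $H$ is a disjoint union of $m$ complete bipartite graphs. To see this, replace each occurrence of a node in some $S_i$ or $T_i$ by a new leaf, attached to that node with very large capacity.

## 5 Geometric interpretation

The *separation modulus* of $\ell_\infty^m$ is the infimum of the numbers $\beta$ with the following property. Every finite subset has a random partition into parts of diameter at most 1 that separates each pair $x,x'$ with probability at most $\beta\|x-x'\|_\infty$. Naor [18] showed that this modulus has order $\sqrt m$. Section 4 gives its asymptotic value.

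**Corollary 14** *The separation modulus of $\ell_\infty^m$ is $(2+o(1))\sqrt{\pi m}$.*

**Proof.** Use labels $\sigma\in\mathbb Z^m$, with $b_\sigma(y)$ given by (4) when $\|y-\sigma\|_\infty<1$ and equal to 0 otherwise. Exponential clocks produce parts of diameter at most 2. Lemma 8 applies to the portion of any segment inside each unit lattice cube. Summing over these portions and rescaling gives the upper bound.

Conversely, suppose that $\beta$ has the stated property. Take $B=m$ in Lemma 12, and randomly partition $\{1,\dots,2BM\}^m$ into parts of diameter at most $2(1-\varepsilon)M$. Each part has a center within distance $(1-\varepsilon)M$ of all its points. A step of the torus wraps around with probability at most $m/(2BM)=1/(2M)$. Hence

$$\frac\beta{2(1-\varepsilon)M}+\frac1{2M}\ge(1-O(\varepsilon))\frac{\sqrt{\pi m}}M,$$

which gives the lower bound. ∎

## 6 Conclusion

Aggregating demands into $m$ stars gives a worst ratio of order $\log m$. Aggregating them into $m$ complete bipartite graphs gives a worst ratio asymptotic to $\sqrt{\pi m}$. The function $\Phi$ describes, up to a constant factor, the whole transition between these two cases.

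Our algorithms need the bipartite graph cover as input, and we do not know whether the same guarantees can be obtained in polynomial time without it. The leading constant in (2) also remains open. Finally, Corollary 6 shows that the flow relaxation does not give the best approximation factor in terms of $k^{**}$. We do not know whether a polylogarithmic factor in $k^{**}$ is attainable in polynomial time.

## References

[1] N. Alon and B. Klartag (2009): "Economical toric spines via Cheeger's inequality", *Journal of Topology and Analysis*, 1, pp. 101–111.

[2] I. Benjamini, H. Duminil-Copin, G. Kozma and A. Yadin (2015): "Disorder, entropy and harmonic functions", *Annals of Probability*, 43, pp. 2332–2373.

[3] N. Buchbinder, J. Naor and R. Schwartz (2013): "Simplex partitioning via exponential clocks and the multiway cut problem", in Proceedings of the 45th ACM Symposium on Theory of Computing.

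[4] C. Chekuri and V. Madan (2017): "Approximating multicut and the demand graph", in Proceedings of the 28th ACM-SIAM Symposium on Discrete Algorithms; arXiv:1607.07200.

[5] L. R. Ford, Jr. and D. R. Fulkerson (1962): Flows in Networks, Princeton University Press.

[6] N. Garg, V. V. Vazirani and M. Yannakakis (1996): "Approximate max-flow min-(multi)cut theorems and their applications", *SIAM Journal on Computing*, 25, pp. 235–251.

[7] B. Ghazi, P. Kamath and P. Raghavendra (2018): "Dimension reduction for polynomials over Gaussian space and applications", in Proceedings of the 33rd Computational Complexity Conference.

[8] O. Günlük (2001): "On the min-cut max-flow ratio for multicommodity flows", Technical report, IBM T. J. Watson Research Center.

[9] S. Heilman (2019): "Stable Gaussian minimal bubbles", arXiv preprint.

[10] M. Isaksson and E. Mossel (2012): "Maximally stable Gaussian partitions with discrete applications", *Israel Journal of Mathematics*, 189, pp. 347–396.

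[11] C. Jones (2016): "A noisy-influence regularity lemma for Boolean functions", arXiv preprint.

[12] G. Kindler and R. O'Donnell (2012): "Gaussian noise sensitivity and Fourier tails", in Proceedings of the 27th IEEE Conference on Computational Complexity.

[13] G. Kindler, R. O'Donnell, A. Rao and A. Wigderson (2008): "Spherical cubes and rounding in high dimensions", in Proceedings of the 49th IEEE Symposium on Foundations of Computer Science.

[14] J. Kleinberg and É. Tardos (2002): "Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields", *Journal of the ACM*, 49, pp. 616–639.

[15] R. Krauthgamer, N. Petruschka and S. Sapir (2025): "The power of recursive embeddings for $\ell_p$ metrics", arXiv:2503.18508.

[16] E. Milman and J. Neeman (2022): "The Gaussian double-bubble and multi-bubble conjectures", *Annals of Mathematics*, 195, pp. 89–206.

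[17] E. Mossel, R. O'Donnell and K. Oleszkiewicz (2010): "Noise stability of functions with low influences: invariance and optimality", *Annals of Mathematics*, 171, pp. 295–341.

[18] A. Naor (2024): Extension, Separation and Isomorphic Reverse Isoperimetry, Memoirs of the European Mathematical Society.

[19] A. Naor, Y. Peres, O. Schramm and S. Sheffield (2006): "Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces", *Duke Mathematical Journal*, 134, pp. 165–197.

[20] A. Naor and K. Ren (2025): "Euclidean embedding, randomized clustering, and Lipschitz extension for finite and doubling subsets of $L_p$ when $p>2$", arXiv:2502.10543.

[21] R. O'Donnell (2014): Analysis of Boolean Functions, Cambridge University Press.

[22] R. Raz (2011): "A counterexample to strong parallel repetition", *SIAM Journal on Computing*, 40, pp. 771–777.

[23] M. Saks, A. Samorodnitsky and L. Zosin (2004): "A lower bound on the integrality gap for minimum multicut in directed networks", *Combinatorica*, 24, pp. 525–530.

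[24] D. Steurer and N. K. Vishnoi (2009): "Connections between unique games and multicut", Electronic Colloquium on Computational Complexity, Report TR09-125.
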